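# ANALYTICITY OF THE CENTRAL PATH IN LINEAR PROGRAMMING BY A CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly feasible primal-dual pair of linear programs with a constraint matrix of full row rank, the weighted central path is known to be analytic at its boundary point, jointly in the barrier parameter and the weights. We prove this by one explicit substitution, which turns the boundary point into an ordinary interior central point of another linear program. No new Jacobian has to be analysed, and convergence of the path is obtained rather than assumed. For fixed weights we add an independent proof, based on the curve selection lemma, that does not use the optimal partition.

*AMS subject classification.* Primary: 90C05. Secondary: 90C51.

*Key words:* Linear programming, interior point methods, weighted central path, analyticity.

## 1. Introduction

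Let $A$ be a real $m\times n$ matrix of rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. These data define the linear programs

$$\text{(P)}\qquad \min\{\,c^Tx \mid Ax=b,\ x\ge 0\,\},$$

$$\text{(D)}\qquad \max\{\,b^Ty \mid A^Ty+s=c,\ s\ge 0\,\}.$$

Both are assumed throughout to be strictly feasible:

$$\text{(AS)}\qquad Ax^0=b,\quad A^Ty^0+s^0=c\quad\text{for some } x^0>0,\ y^0,\ s^0>0 .$$

Write $X=\operatorname{diag}(x)$, and likewise for other vectors. For a weight vector $\omega>0$ in $\mathbb R^n$ and a number $\mu>0$, the system

$$Ax=b,\qquad A^Ty+s=c,\qquad Xs=\mu\omega,\qquad x>0,\ s>0 \tag{1}$$

has exactly one solution. As $\mu$ varies, this solution traces the $\omega$-weighted central path.

For $\mu>0$ the Jacobian of (1) is non-singular, so the implicit function theorem makes the path analytic. As $\mu\downarrow0$ the Jacobian may become singular. Nevertheless, the path extends analytically to $\mu=0$, jointly in $(\mu,\omega)$. This means that near each point $(0,\omega^0)$ with $\omega^0>0$ it agrees, for $\mu>0$, with a convergent power series in $(\mu,\omega-\omega^0)$. This is the theorem proved here.

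Convergence of the path goes back to McLinden [12]. Adler and Monteiro [1] and Witzgall, Boggs and Domich [22] showed that its first derivative converges, and Güler [6] did so for all orders. Halická [7] and Wechs [21] obtained analyticity at $\mu=0$ by estimating these derivatives.

A shorter route was found by Stoer and Wechs [17, 18] for linear complementarity problems; see also [19]. They divide the vanishing variables by $\mu$ and modify the equations so that the implicit function theorem applies at $\mu=0$. Halická [8] gave two proofs of this kind for linear programming, and these are the simplest proofs known to us. Each takes the convergence of the path as given, constructs a new system by row reduction, and proves by a separate calculation that its Jacobian is non-singular. Rescaled systems with parameter-dependent constraints are also used in semidefinite programming under strict complementarity [3, 9, 11, 15].

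We keep the scaling of Stoer and Wechs and combine it with a scaling of $y$ given by one orthogonal projector. Our observation is that the resulting system is *again of the form* (1), with strictly feasible data of full rank, even at $\mu=0$. The boundary case thus reduces to the interior case.

Section 2 recalls the standard facts used, and Section 3 proves the full theorem. Section 4, which is independent of Section 3, gives a different argument for fixed $\omega$.

## 2. Preliminaries

We need three classical facts. They hold for any data $(A,b,c)$ with $\operatorname{rank}(A)=m$.

**(a)** *Under (AS), system (1) has exactly one solution for each $\mu>0$ and $\omega>0$.*

Indeed, the function $(s^0)^Tx-\mu\sum_i\omega_i\ln x_i$ is strictly convex and has compact sublevel sets on $\{x>0\mid Ax=b\}$. System (1) is the Lagrange condition for its unique minimizer, and $x$ determines $s$ and $y$.

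**(b)** *For $x>0$ and $s>0$, the Jacobian of (1) with respect to $(x,y,s)$ is non-singular.*

Indeed, a vector in its kernel satisfies

$$A\,dx=0,\qquad A^Tdy+ds=0,\qquad S\,dx+X\,ds=0. \tag{2}$$

Hence $0=dx^Tds=-dx^TX^{-1}S\,dx$. So $dx=0$, then $ds=0$, and $dy=0$ by the rank condition.

**(c)** (Goldman and Tucker [5].) *If (P) and (D) are feasible, they have feasible solutions $x^*$ and $(y^*,s^*)$ with $X^*s^*=0$ and $x^*+s^*>0$.*

Fix such a strictly complementary solution. The sets $B=\{i\mid x_i^*>0\}$ and $N=\{i\mid s_i^*>0\}$ form the optimal partition. We split vectors and matrices accordingly, as in $x=(x_B,x_N)$ and $A=(A_B,A_N)$. Either block may be empty. Then

$$b=A_Bx_B^*,\qquad c=A^Ty^*+s^*,\qquad s_B^*=0. \tag{3}$$

Column spaces and null spaces are denoted by $\operatorname{Col}$ and $\operatorname{Null}$.

## 3. The change of variables

Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto $\operatorname{Col}(A_B)$, and put

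$$T(\mu):=I-\Pi+\mu\Pi,\qquad \tilde A(\mu):=\bigl(A_B,\ T(\mu)A_N\bigr).$$

The matrix $T(\mu)$ is symmetric, and it is invertible for $\mu\ne0$. It satisfies $T(\mu)A_B=\mu A_B$ and $T(\mu)b=\mu b$. Substitute

$$x=(\tilde x_B,\ \mu\tilde x_N),\qquad y=y^*+T(\mu)\tilde y,\qquad s=(\mu\tilde s_B,\ \tilde s_N). \tag{4}$$

Using (3), we get

$$
\begin{aligned}
T(\mu)(Ax-b)&=\mu\,\bigl(\tilde A(\mu)\tilde x-b\bigr),\\
A^Ty+s-c&=\operatorname{diag}(\mu I_B,I_N)\,\bigl(\tilde A(\mu)^T\tilde y+\tilde s-s^*\bigr),\\
Xs-\mu\omega&=\mu\,(\tilde X\tilde s-\omega).
\end{aligned}
$$

For $\mu>0$, therefore, (4) is a bijection between the solutions of (1) and those of

$$\tilde A(\mu)\tilde x=b,\qquad \tilde A(\mu)^T\tilde y+\tilde s=s^*,\qquad \tilde X\tilde s=\omega,\qquad \tilde x>0,\ \tilde s>0. \tag{5}$$

This is system (1) for the data $(\tilde A(\mu),b,s^*)$, with barrier parameter equal to $1$.

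**Theorem 1.** *Let $\operatorname{rank}(A)=m$ and let (AS) hold. For all $\mu\ge0$ and $\omega>0$, system (5) has exactly one solution, and its Jacobian there is non-singular. This solution is analytic in $(\mu,\omega)$, including at $\mu=0$. Consequently, the weighted central path extends analytically to $\mu=0$, jointly in $(\mu,\omega)$, and its value there is a strictly complementary optimal solution.*

*Proof.* The matrix $\tilde A(\mu)=(A_B,\ A_N+(\mu-1)\Pi A_N)$ arises from $A$ by adding combinations of columns of $A_B$ to the columns of $A_N$. So it has rank $m$ for every $\mu$. By (b), the Jacobian of (5) is non-singular at every solution.

For $\mu>0$, existence and uniqueness carry over from (1). For $\mu=0$ they follow from (a), because the data $(\tilde A(0),b,s^*)$ satisfy (AS) with

$$\tilde x=(x_B^*,\ x_N^0),\qquad \tilde y=\Pi(y^0-y^*),\qquad \tilde s=(s_B^0,\ s_N^*).$$

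The primal equation holds since $T(0)A_Nx_N^0=T(0)(b-A_Bx_B^0)=0$. The dual equation holds since $A_B^T\tilde y=A_B^T(y^0-y^*)=-s_B^0$ and $T(0)\tilde y=0$.

The equations in (5) are polynomial in the unknowns and in $(\mu,\omega)$. Near any $(\mu^0,\omega^0)$ with $\mu^0\ge0$ and $\omega^0>0$, the analytic implicit function theorem therefore gives an analytic solution, and it has $\tilde x>0$, $\tilde s>0$ by continuity. For $\mu\ge0$ it must be the unique solution of (5).

Inserting it into (4) gives an analytic function that equals the central path for $\mu>0$. At $\mu=0$ this function has $x=(\tilde x_B,0)$ and $s=(0,\tilde s_N)$. These vectors are feasible by continuity and are strictly complementary. □

This completes the proof of the main result. Two remarks connect it with earlier work. Since the two blocks of $\tilde A(0)=(A_B,(I-\Pi)A_N)$ have orthogonal column spaces,

$$
\begin{aligned}
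\operatorname{Null}(\tilde A(0))&=\operatorname{Null}(A_B)\times\{v\mid A_Nv\in\operatorname{Col}(A_B)\},\\
\operatorname{Col}(\tilde A(0)^T)&=\operatorname{Col}(A_B^T)\times A_N^T\operatorname{Null}(A_B^T).
\end{aligned}\tag{6}
$$

*Remark 1.* By (6), system (5) splits at $\mu=0$ into a $B$-part and an $N$-part. The first reads $A_B\tilde x_B=b$, $\tilde X_B^{-1}\omega_B\in\operatorname{Col}(A_B^T)$. It says that $\tilde x_B$ maximizes $\sum_{i\in B}\omega_i\ln x_i$ on the primal optimal face. The second is the corresponding condition for $\tilde s_N$ on the dual optimal face. This is the familiar description of the limit as a pair of weighted analytic centers.

*Remark 2.* Theorems 1 and 2 of [8] state that $(\tilde x,\tilde s)$, together with $y$ in the first case, solves two particular systems with non-singular Jacobians for all $\mu\ge0$. These statements follow as well. For $\mu>0$ both systems are invertible linear rewritings of (1), with $y$ eliminated in the second, so (b) applies. They remain satisfied at $\mu=0$ by continuity. There, a kernel vector of either Jacobian satisfies $\tilde S\,dx+\tilde X\,ds=0$, and the other rows give

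$$A_B\,dx_B=0,\quad A_N\,dx_N\in\operatorname{Col}(A_B),\quad ds_B\in\operatorname{Col}(A_B^T),\quad ds_N\in A_N^T\operatorname{Null}(A_B^T).$$

These rows are equations (12a–c) of [8] for the first system, and the first four block rows of $J(0)$ for the second. By (6), the pair $(dx,ds)$ is part of a solution of (2) for the matrix $\tilde A(0)$ at $(\tilde x,\tilde s)$. Hence $dx=ds=0$ by (b). In the first system we then also have $A^Tdy=0$, so $dy=0$.

## 4. A second approach, for fixed weights

Fix $\omega>0$. We first expand the path in fractional powers of $\mu$, and then show that only integer powers occur. The first step uses the following general result.

**Curve selection lemma** (Milnor [13, Lemma 3.1]). *Let $Z\subset\mathbb R^d$ be defined by finitely many polynomial equations and strict polynomial inequalities, and let $p$ lie in the closure of $Z$. Then there is a real analytic curve $\gamma:[0,\varepsilon)\to\mathbb R^d$ with $\gamma(0)=p$ and $\gamma(t)\in Z$ for $t>0$.*

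Halická, de Klerk and Roos [10] applied this lemma to the semidefinite central path. In that setting fractional powers do occur; see [2, 14].

In linear programming they are excluded by the following property: *for real $\mu\neq0$, every complex solution of the three equations in (1) is real.* Indeed, $A\operatorname{Im}x=0$, $\operatorname{Im}s=-A^T\operatorname{Im}y$ and $s_j=\mu\omega_j/x_j$, so

$$0=(\operatorname{Im}x)^T\operatorname{Im}s=-\mu\sum_{j=1}^n\omega_j\frac{(\operatorname{Im}x_j)^2}{|x_j|^2}. \tag{7}$$

Thus $x$ is real, and then so are $s$ and $y$.

Reality properties of this type are known from Varchenko [20] and, for the central curve, from De Loera, Sturmfels and Vinzant [4]. Using reality to rule out fractional powers is Rellich's idea for eigenvalues of symmetric matrices [16]. We are not aware of an earlier application of it to the present theorem.

**Theorem 2.** *Let $\operatorname{rank}(A)=m$, let (AS) hold, and fix $\omega>0$. For small $\mu>0$, the solution $z(\mu)=(x(\mu),y(\mu),s(\mu))$ of (1) is given by a convergent power series in $\mu$.*

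*Proof.* From $(x-x^0)^T(s-s^0)=0$ we get

$$(s^0)^Tx+(x^0)^Ts=(x^0)^Ts^0+\mu\sum_j\omega_j .$$

So $x(\mu)$ and $s(\mu)$, and hence $y(\mu)$, are bounded on $(0,1]$. The closure of $Z=\{(\mu,z(\mu))\mid\mu>0\}$ therefore contains a point with $\mu=0$. Apply the curve selection lemma at this point.

The first coordinate of the curve is $t^qg(t)$, where $q\ge1$ is an integer, $g$ is analytic and $g(0)>0$. Taking $t\,g(t)^{1/q}$ as the new parameter, we may assume that this coordinate is $t^q$. Thus, for small $t>0$,

$$z(t^q)=\sum_{k\ge0}a_kt^k$$

with real vectors $a_k$.

By the identity theorem, this series solves the equations in (1) with $\mu=t^q$ for all small complex $t$. Take $t=re^{i\pi/q}$ with small $r>0$. Then $\mu=-r^q$ is real and non-zero, so the sum of the series is real by (7). That is,

$$\sum_{k\ge0}a_k\sin(\pi k/q)\,r^k=0\qquad\text{for all small } r>0 .$$

Hence $a_k=0$ unless $q$ divides $k$, and $z(\mu)=\sum_{l\ge0}a_{ql}\,\mu^l$. □

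## 5. Conclusion

Under (AS) and the rank condition, substitution (4) moves $\mu$ from the complementarity equations into the constraint matrix, where it does not affect the rank. Analyticity at the boundary then follows from the same facts, (a) and (b), that give analyticity in the interior.

Like the proofs in [8], the proof in Section 3 uses the optimal partition, the scaling of Stoer and Wechs, and the implicit function theorem. It does without their row reductions, their separate non-singularity calculations, and the convergence theorem for the path. That theorem and the existence of finite limits for all derivatives are now consequences of Theorem 1.

The argument of Section 4 treats only fixed weights and needs the curve selection lemma. In exchange, it uses neither strict complementarity nor the Jacobian of (1).
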